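# A preconditioned MINRES method for Crank–Nicolson all-at-once systems on arbitrary time grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** MINRES with the absolute-value block α-circulant (ABAC) preconditioner rests on two consequences of a uniform time step: the time-reversing permutation symmetrizes the system, and α-circulant matrices have an eigenvector matrix with condition number at most $1/|\alpha|$. We show that, for the Crank–Nicolson scheme with a time-independent symmetric positive definite spatial matrix, both facts have counterparts on every time grid, when time is given its discrete $L^2$ norm. The permutation is replaced by a real symmetric orthogonal matrix. The α-circulant matrix is replaced by a rank-one modification of the temporal matrix, whose eigenvector condition number is at most $14/|\alpha|$ for purely imaginary $\alpha$ with $0<|\alpha|\le 1/5$. The order $1/|\alpha|$ is optimal, and every real $\alpha$ with $0<|\alpha|<1$ fails on some grid. Preconditioned MINRES then converges at a rate independent of the grid and the system size, provided $|\alpha|$ is below an explicit threshold. For sub-diffusion discretized by trapezoidal convolution quadrature, the threshold depends only on the fractional order. For the heat equation, it depends logarithmically on the mean step and the spatial spectrum. In contrast, for each θ-method with $1/2<\theta\le1$ there are grids with two step sizes on which all temporal symmetrizers, and all eigenvector matrices for $|\alpha|\le1/2$, are exponentially ill-conditioned.

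## 1 Introduction

Consider the all-at-once system

$$
(J^{-\gamma}\otimes I_M+I_N\otimes K)\,\mathbf x=\mathbf b,\qquad 0<\gamma\le 1, \tag{1}
$$

where $K\in\mathbb R^{M\times M}$ is symmetric positive definite, $\tau_1,\dots,\tau_N>0$ are arbitrary time steps with sum $T$, and

$$
J=\begin{bmatrix}
\tau_1/2&&&\\
\sqrt{\tau_2\tau_1}&\tau_2/2&&\\
\vdots&\ddots&\ddots&\\
\sqrt{\tau_N\tau_1}&\cdots&\sqrt{\tau_N\tau_{N-1}}&\tau_N/2
\end{bmatrix}.
$$

For $\gamma=1$, this is the Crank–Nicolson (CN) scheme

$$
\frac{u^n-u^{n-1}}{\tau_n}+K\,\frac{u^n+u^{n-1}}2=f^{n-1/2},\qquad 1\le n\le N,
$$

written with

$$
x^n=\sqrt{\tau_n}\Big(\frac{u^n+u^{n-1}}2-u^0\Big),\qquad b^n=\sqrt{\tau_n}\,(f^{n-1/2}-Ku^0).
$$

Indeed, $\mathbf x=(J\otimes I_M)\mathbf d$ for $d^n=(u^n-u^{n-1})/\sqrt{\tau_n}$. For $\gamma<1$, the matrix in (1) is that of the trapezoidal generalized convolution quadrature [2] for a sub-diffusion equation, in the same variables. The Euclidean norm of $\mathbf x$ is a discrete $L^2(0,T)$ norm, and all condition numbers below refer to it.

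On a uniform grid, (1) is block lower triangular Toeplitz (BLTT). Pestana and Wathen [19] symmetrized Toeplitz systems by reversing the order of the equations, and McDonald, Pestana and Wathen [17] carried this over to evolutionary problems. Block α-circulant preconditioners correspond to the coupling $u^0=\alpha u^N$; see [6, 14] and the recent general GMRES theory in [13]. Lin and Hon [12], for wave equations, and Li, Lin, Hon and Wu [11], for dense BLTT systems, combined the two ideas. They precondition MINRES by the ABAC matrix $(\mathcal C_\alpha^{1/2})^*\mathcal C_\alpha^{1/2}$, where $\mathcal C_\alpha$ is block α-circulant. Both the symmetrization and the diagonalization of $\mathcal C_\alpha$ use the Toeplitz structure.

Initial layers and weakly singular kernels call for nonuniform grids, on which that structure is lost. Goddard and Wathen [8] treat such a grid by a Neumann series around a uniform one. Zhao, Gu and Ostermann [22] split the grid and apply an α-circulant preconditioner to its uniform part. Maday and Rønquist [16] diagonalize the temporal matrix itself, using distinct steps. For geometric steps the eigenvectors quickly become ill-conditioned [5], which limits $N$ to about 20–25 in the experiments of [15]. The $\mathcal O(N^2)$ condition number proved in [15] concerns a different scheme on a uniform grid. To our knowledge, no version of the ABAC method, and no grid-independent bound for the α-coupled diagonalization, is available for general steps.

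We therefore ask whether the ABAC method needs a uniform grid at all. For CN it does not, provided $\alpha$ is moved to the imaginary axis. Our main result, Theorem 2, bounds the eigenvector condition number by $14/|\alpha|$ for imaginary $\alpha$ with $0<|\alpha|\le1/5$, with no restriction on the number, sizes or ordering of the steps. Among the A-stable θ-methods, only CN admits a grid-independent bound (Theorem 4).

The starting point is the identity

$$
J+J^{\mathsf T}=gg^{\mathsf T},\qquad g=(\sqrt{\tau_1},\dots,\sqrt{\tau_N})^{\mathsf T}. \tag{2}
$$

It makes $J$ a model operator for a Blaschke product with real zeros. Model operators are known to be complex symmetric [7], and Theorem 1 is an explicit real form of that fact. The coupling $u^0=\alpha u^N$ is a Frostman shift of the Blaschke product, and there is a qualitative theory of when such shifts have interpolating zeros [18]. Our quantitative bound comes from a length estimate for level curves, combined with the Carleson embedding theorem in the form given in [20].

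Section 2 constructs the symmetrizer, and Section 3 derives the preconditioner. Section 4 contains the condition number estimate and the convergence analysis. Section 5 treats implementation and the other θ-methods, and Section 6 concludes.

## 2 Symmetrization of the system (1)

Let $Y_N$ denote the $N\times N$ anti-identity matrix.

**Theorem 1.** *For every time grid there is a unique matrix $Y$ such that*

$$
YJ=J^{\mathsf T}Y,\qquad Yg=g. \tag{3}
$$

*It is real, symmetric and orthogonal. On a uniform grid, $Y=Y_N$.*

*Proof.* The vectors $J^kg$, $k\ge0$, span $\mathbb C^N$. Otherwise their orthogonal complement would contain an eigenvector $x$ of $J^{\mathsf T}$, and (2) would give $0=|g^{\mathsf T}x|^2=\tau_n\|x\|_2^2$ for some $n$. Since (3) forces $YJ^kg=(J^{\mathsf T})^kg$, there is at most one solution.

Let $J',g'$ belong to the grid in which $\tau_n$ and $\tau_{n+1}$ are exchanged. Let $G$ be the rotation in the coordinate plane $(n,n+1)$ with $Gg=g'$. We claim that $GJG^{\mathsf T}=J'$. The nonzero blocks coupling this plane to the other coordinates are outer products of pieces of $g$, so they transform correctly. By (2), so does the symmetric part of the $2\times2$ diagonal block. Its skew-symmetric part is

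$$
\frac{\sqrt{\tau_n\tau_{n+1}}}2\begin{bmatrix}0&-1\\1&0\end{bmatrix},
$$

which is the same for both grids and commutes with rotations. This proves the claim.

Reversing the grid by adjacent exchanges gives a real orthogonal $Q$ with $QJQ^{\mathsf T}=Y_NJ^{\mathsf T}Y_N$ and $Qg=Y_Ng$. Thus $Y=Y_NQ$ is orthogonal and satisfies (3). Then $Y^{\mathsf T}$ also satisfies (3), so $Y=Y^{\mathsf T}$. On a uniform grid, $Y_N$ satisfies (3). ∎

For example, the steps $(1,4)$ give

$$
Y=\frac15\begin{bmatrix}-3&4\\4&3\end{bmatrix},\qquad YJ=\frac1{10}\begin{bmatrix}13&16\\16&12\end{bmatrix}.
$$

We work with a class of systems $\mathcal A\mathbf x=\mathbf f$ that covers (1). Let $U=[q_1,\dots,q_M]$ be real orthogonal, and let

$$
\mathcal A=\sum_{i=1}^M a_i(J)\otimes q_iq_i^{\mathsf T}. \tag{4}
$$

On a uniform grid, these are BLTT matrices with commuting symmetric blocks. We impose the following conditions on the symbols.

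**Assumption 1.**

(i) Each $a_i$ maps $\mathbb C\setminus(-\infty,0]$ analytically into itself and is positive on $(0,\infty)$.

(ii) There are $\Lambda\ge1$ and $\nu\in[0,1)$ such that, for all $i$ and all nonzero $z,w$ with $|\arg z|,|\arg w|\le3\pi/4$,

$$
|a_i(z)|\le\Lambda\max\{|z/w|,|w/z|\}^{\nu}\,|a_i(w)|.
$$

Each $a_i(J)$ is a real polynomial in $J$. Hence, with $\mathcal Y=Y\otimes I_M$, the system

$$
\mathcal Y\mathcal A\mathbf x=\mathcal Y\mathbf f \tag{5}
$$

is real symmetric, and its matrix has the same singular values as $\mathcal A$.

**Remark 1.** Let $Kq_i=\lambda_iq_i$ and $c_*=\cos(3\pi/8)$. We use that $|s+t|\ge c_*(|s|+|t|)$ whenever the angle between $s,t\in\mathbb C$ is at most $3\pi/4$.

(a) For $\gamma<1$, system (1) has $a_i(z)=z^{-\gamma}+\lambda_i$. Condition (i) is clear, and $c_*a_i(|z|)\le|a_i(z)|\le a_i(|z|)$ in the sector. Thus Assumption 1 holds with $\Lambda=3>1/c_*$ and $\nu=\gamma$.

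(b) For $\gamma=1$, multiply (1) by $J(J+\sigma I_N)^{-1}\otimes I_M$, where $\sigma=T/(2N)$. This gives

$$
a_i(z)=\frac{1+\lambda_iz}{z+\sigma}.
$$

These are real Möbius maps or constants, positive on $(0,\infty)$, so (i) holds. Put $L=\max_i|\log(\sigma\lambda_i)|$ and $\nu=L/(1+L)$. For $s,t>0$ and $\varrho=\max\{s/t,t/s\}$,

$$
a_i(s)/a_i(t)\le\min\{\varrho,e^L\}\le \varrho^\nu e^{L(1-\nu)}\le e\varrho^\nu .
$$

Also $c_*a_i(|z|)\le|a_i(z)|\le a_i(|z|)/c_*$ in the sector. Thus (ii) holds with $\Lambda=19>e/c_*^2$.

## 3 The derivation of the ABAC preconditioner

For complex $\alpha$ with $0<|\alpha|<1$, the coupling $u^0=\alpha u^N$ is equivalent to $u^0=\beta\sum_n\sqrt{\tau_n}\,d^n$, where $\beta=\alpha/(1-\alpha)$. The map from $\mathbf d$ to the weighted midpoint values is then given by

$$
J_\alpha=J+\beta gg^{\mathsf T}.
$$

On a uniform grid with step $\tau$, direct multiplication shows that

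$$
J_\alpha+\tfrac\tau2I_N=\tau(I_N-H_\alpha)^{-1},\qquad H_\alpha=\begin{bmatrix}0&\alpha\\I_{N-1}&0\end{bmatrix}, \tag{6}
$$

so $J_\alpha$ is α-circulant in that case. For a general grid, put

$$
r(z)=\prod_{n=1}^N\frac{z-\tau_n/2}{z+\tau_n/2},\qquad v(z)=(zI_N-J)^{-1}g .
$$

We have $|r(z)|<1$ exactly on $\mathbb C_+=\{\Re z>0\}$, and $r$ is a proper map of degree $N$ from $\mathbb C_+$ onto the unit disc. By a *critical value* we mean a number $r(z)$ with $z\in\mathbb C_+$ and $r'(z)=0$.

For use in Section 5, we state the next lemma for the θ-method. Its matrix $J^\theta$ is $J$ with the diagonal replaced by $\theta\tau_1,\dots,\theta\tau_N$. Set

$$
J^\theta_\alpha=J^\theta+\beta gg^{\mathsf T},\qquad \rho_\tau(z)=\frac{z+(1-\theta)\tau}{z-\theta\tau}.
$$

**Lemma 1.** *The vector $v^\theta(z)=(zI_N-J^\theta)^{-1}g$ satisfies*

$$
v^\theta_n(z)=\frac{\sqrt{\tau_n}}{z-\theta\tau_n}\prod_{k<n}\rho_{\tau_k}(z),\qquad 1+g^{\mathsf T}v^\theta(z)=\prod_{n=1}^N\rho_{\tau_n}(z).
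$$

*Moreover,*

$$
(1-\alpha)\det(zI_N-J^\theta_\alpha)=\prod_n(z-\theta\tau_n)-\alpha\prod_n\big(z+(1-\theta)\tau_n\big).
$$

*Proof.* Let $s_n=1+\sum_{k\le n}g_kv_k^\theta$. Row $n$ of the defining system reads $(z-\theta\tau_n)v^\theta_n=g_ns_{n-1}$, so $s_n=\rho_{\tau_n}s_{n-1}$. This gives the first two formulas. The third follows from $\det(zI_N-J^\theta_\alpha)=\det(zI_N-J^\theta)(1-\beta g^{\mathsf T}v^\theta)$. ∎

For $\theta=1/2$ we obtain $1+g^{\mathsf T}v=1/r$. The eigenvalues $\mu_1,\dots,\mu_N$ of $J_\alpha$ are the solutions of $r(\mu)=\alpha$, and they lie in $\mathbb C_+$.

**Lemma 2.** *The matrix $J_\alpha$ is diagonalizable if and only if $\alpha$ is not a critical value. In that case, the matrix $V_\alpha$ with columns $\alpha\,v(\mu_j)/\sqrt{r'(\mu_j)}$ satisfies*

$$
J_\alpha=V_\alpha\operatorname{diag}(\mu_j)V_\alpha^{-1},\qquad V_\alpha^{-1}=V_\alpha^{\mathsf T}Y,\qquad Y=V_\alpha V_\alpha^{\mathsf T}, \tag{7}
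$$

*and*

$$
(V_\alpha^*V_\alpha)_{jk}=\frac{1-|\alpha|^2}{\overline{\sqrt{r'(\mu_j)}}\,\sqrt{r'(\mu_k)}\;(\bar\mu_j+\mu_k)} . \tag{8}
$$

*Proof.* If $J_\alpha x=\mu x$, then $(\mu I_N-J)x=\beta(g^{\mathsf T}x)g$. Since $r(\mu)\ne0$, the matrix $\mu I_N-J$ is invertible, and $x$ is a multiple of $v(\mu)$. All eigenspaces are therefore one-dimensional, which proves the first statement.

By (3), $YJ_\alpha=J_\alpha^{\mathsf T}Y$. Hence $v(\mu_j)^{\mathsf T}Yv(\mu_k)=0$ for $j\ne k$. Also

$$
v(z)^{\mathsf T}Yv(z)=g^{\mathsf T}(zI_N-J)^{-2}g=-(1/r)'(z)=r'(z)/r(z)^2 .
$$

Thus $V_\alpha^{\mathsf T}YV_\alpha=I_N$, which gives (7). Finally,

$$
J_\alpha+J_\alpha^*=\frac{1-|\alpha|^2}{|1-\alpha|^2}\,gg^{\mathsf T},\qquad g^{\mathsf T}v(\mu_j)=\frac{1-\alpha}\alpha .
$$

Multiplying the first identity by $v(\mu_j)^*$ on the left and $v(\mu_k)$ on the right yields (8). ∎

Following the construction in [11, 12], we define

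$$
\mathcal C_\alpha=\sum_{i=1}^Ma_i(J_\alpha)\otimes q_iq_i^{\mathsf T},\qquad \mathcal P_\alpha=(\mathcal C_\alpha^{1/2})^*\,\mathcal C_\alpha^{1/2}.
$$

The principal square root exists by Assumption 1(i), and $\mathcal P_\alpha$ is Hermitian positive definite. For the symbols of Remark 1(b), a uniform grid and $0<\alpha<1$, identity (6) shows that $\mathcal A$, $\mathcal Y$ and $\mathcal P_\alpha$ are exactly the CN matrices of [11].

## 4 Convergence analysis of the preconditioned MINRES method

### 4.1 Properties of $V_\alpha$

The preconditioner is applied through $V_\alpha$, so we first estimate $\operatorname{cond}_2(V_\alpha)$. We begin by locating the critical values.

**Lemma 3.** *Every critical value is real and has modulus at most $\big(\frac{\kappa-1}{\kappa+1}\big)^N$, where $\kappa=\tau_{\max}/\tau_{\min}$.*

*Proof.* We have

$$
\frac{r'(z)}{r(z)}=\sum_n\frac{\tau_n}{z^2-\tau_n^2/4}.
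$$

For nonreal $z\in\mathbb C_+$, the terms have nonzero imaginary parts of one sign. For positive $z$ outside $[\tau_{\min}/2,\tau_{\max}/2]$, the terms have one sign. All critical points therefore lie in this interval, where each factor of $r$ has modulus at most $(\kappa-1)/(\kappa+1)$. ∎

For $0<c<1$, put $\Omega_c=\{z:|r(z)|<c\}$ and $\Gamma_c=\{z:|r(z)|=c\}$. Both sets have compact closure in $\mathbb C_+$.

**Lemma 4.** *The set $\Omega_c$ is a union of open discs centred on the real axis.*

*Proof.* Real points of $\Omega_c$ lie in such discs because $\Omega_c$ is open. Let $z_0\in\Omega_c$ be nonreal. On $\mathbb C_+$,

$$
2\log|r(z)|=\sum_nh(\ell_n(z)),\qquad \ell_n(z)=\frac{|z|^2+\tau_n^2/4}{\tau_n\Re z}\ge1,\qquad h(\ell)=\log\frac{\ell-1}{\ell+1},
$$

with $h(1)=-\infty$. The function $h$ is increasing and concave on $(1,\infty)$. Set $\ell(z)=\sum_nh'(\ell_n(z_0))\,\ell_n(z)$. Then

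$$
2\log|r(z)|\le2\log|r(z_0)|+\ell(z)-\ell(z_0).
$$

Hence the set

$$
\{z\in\mathbb C_+:\ \ell(z)<\ell(z_0)+2\log(c/|r(z_0)|)\}
$$

contains $z_0$ and lies in $\Omega_c$. Since $\ell(z)=(A|z|^2+B)/\Re z$ with $A,B>0$, this set is a disc centred on the real axis. ∎

We now turn this shape information into a length bound. Convexity arguments for lengths of level sets appear earlier in [3]. We use the following standard properties of the perimeter of bounded plane sets [1, Chapter 3]:

- $\operatorname{Per}(A\cup B)+\operatorname{Per}(A\cap B)\le\operatorname{Per}A+\operatorname{Per}B$.
- The perimeter is lower semicontinuous under convergence in measure.
- For a smoothly bounded set, it equals the length of the boundary.
- By the isoperimetric inequality, a set containing a disc has at least the perimeter of that disc.

**Lemma 5.** *If $c$ is not the modulus of a critical value, then for every $w\in\mathbb C_+$,*

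$$
\int_{\Gamma_c}\frac{2\Re w}{|z+\bar w|^2}\,|dz|\le2\pi .
$$

*Proof.* The map $m_w(z)=(z-w)/(z+\bar w)$ sends $\mathbb C_+$ onto the unit disc. The integral is the length of $m_w(\Gamma_c)$, which equals $\operatorname{Per}m_w(\Omega_c)$.

For $E\subset(0,\infty)$, let $|E|$ be the length of $m_w(E)$. If $E$ is an open interval, let $D(E)$ be the image under $m_w$ of the disc with diameter $E$. For $E=(0,\infty)$, let $D(E)$ be the unit disc.

The image of the extended real axis is a circle of some radius $R$, or a line. Each $D(E)$ is a disc whose boundary is orthogonal to this curve, and it cuts out the arc $m_w(E)$. Therefore

$$
\operatorname{Per}D(E)=\Pi(|E|),\qquad \Pi(t)=2\pi R\tan\frac t{2R}\quad(0\le t<\pi R),
$$

with $\Pi(t)=\pi t$ in the case of a line. The function $\Pi$ is increasing and convex, with $\Pi(0)=0$ and $\Pi(|(0,\infty)|)=2\pi$.

We prove by induction on $k$ that

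$$
\operatorname{Per}\bigcup_{j\le k}D(E_j)\le\Pi\Big(\Big|\bigcup_{j\le k}E_j\Big|\Big). \tag{9}
$$

We may discard intervals contained in others and order the rest so that both endpoints increase. Let $E'=\bigcup_{j<k}E_j$ and $D'=\bigcup_{j<k}D(E_j)$. Then $E'\cap E_k=E_{k-1}\cap E_k$ is an interval or empty, and $D'\cap D(E_k)\supset D(E'\cap E_k)$. Consequently

$$
\operatorname{Per}(D'\cup D(E_k))\le\Pi(|E'|)+\Pi(|E_k|)-\Pi(|E'\cap E_k|)\le\Pi(|E'\cup E_k|),
$$

where the last step uses convexity. This proves (9).

By Lemma 4, $m_w(\Omega_c)$ is a countable union of discs $D(E_j)$. Each finite union has perimeter at most $2\pi$ by (9), and lower semicontinuity finishes the proof. ∎

Let $H^2$ be the Hardy space of $\mathbb C_+$, with $\|f\|^2=\frac1{2\pi}\int_{\mathbb R}|f(\mathrm iy)|^2dy$. Its reproducing kernel is $k_w(z)=1/(z+\bar w)$. The next result is stated in [20] for the disc and transfers to $\mathbb C_+$ by the Cayley transform.

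**Lemma 6** ([20]). *If a positive measure $\varsigma$ on $\mathbb C_+$ satisfies $\int\frac{2\Re w}{|z+\bar w|^2}\,d\varsigma(z)\le C$ for all $w\in\mathbb C_+$, then $\int|f|^2d\varsigma\le2eC\|f\|^2$ for all $f\in H^2$.*

**Theorem 2.** *Let the time grid be arbitrary. Suppose that $0<d\le\min\{\pi,\log(1/|\alpha|)\}$ and that $\{\alpha e^\zeta:|\zeta|<d\}$ contains no critical value. Then*

$$
\operatorname{cond}_2(V_\alpha)\le\frac{8e\,(1-|\alpha|^2)}{d\,|\alpha|}.
$$

*In particular, if $\alpha$ is purely imaginary and $0<|\alpha|\le1/5$, then on every grid*

$$
\operatorname{cond}_2(V_\alpha)\le\frac{14}{|\alpha|}. \tag{10}
$$

*The bound (10) also holds for real $\alpha\neq0$ with $5\big(\frac{\kappa-1}{\kappa+1}\big)^N\le|\alpha|\le1/5$.*

*Proof.* By (7), $\operatorname{cond}_2(V_\alpha)=\|V_\alpha\|_2^2$. By (8), $V_\alpha^*V_\alpha$ is a Gram matrix of scaled kernels $k_{\mu_j}$. Therefore

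$$
\operatorname{cond}_2(V_\alpha)=(1-|\alpha|^2)\sup_{\|f\|=1}\sum_{j=1}^N\frac{|f(\mu_j)|^2}{|r'(\mu_j)|}. \tag{11}
$$

Fix $f$ with $\|f\|=1$. Lemmas 5 and 6 give $\int_{\Gamma_c}|f|^2|dz|\le4\pi e$ for all but finitely many $c\in(0,1)$.

The map $\zeta\mapsto\alpha e^\zeta$ is injective on $|\zeta|<d$, and $r$ is an unbranched $N$-sheeted covering over its image. Hence there are analytic functions $z_1,\dots,z_N$ on $|\zeta|<d$ with

$$
r(z_j(\zeta))=\alpha e^\zeta,\qquad z_j(0)=\mu_j,\qquad z_j'(0)=\alpha/r'(\mu_j).
$$

They are injective and have disjoint images. For fixed $\xi$, the curves $y\mapsto z_j(\xi+\mathrm iy)$ are thus disjoint arcs of $\Gamma_{|\alpha|e^\xi}$. The area mean value inequality for the analytic functions $(f\circ z_j)^2z_j'$ now gives

$$
\begin{aligned}
|\alpha|\sum_j\frac{|f(\mu_j)|^2}{|r'(\mu_j)|}
&\le\frac1{\pi d^2}\sum_j\iint_{|\xi+\mathrm iy|<d}|f\circ z_j|^2\,|z_j'|\,dy\,d\xi\\
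&\le\frac1{\pi d^2}\int_{-d}^d\int_{\Gamma_{|\alpha|e^\xi}}|f|^2\,|dz|\,d\xi\ \le\ \frac{8e}d .
\end{aligned}
$$

Together with (11), this proves the first bound. In both special cases Lemma 3 allows $d=\pi/2$, because $e^{\pi/2}<5$. Since $16e/\pi<14$, we obtain (10). ∎

The order in (10) is optimal, and no real parameter works on all grids.

**Proposition 1.**

*(a) On a uniform grid, every eigenvector matrix of $J_\alpha$ has condition number at least $|\alpha|^{-(N-1)/N}$.*

*(b) For every real $\alpha$ with $0<|\alpha|<1$, there is a grid with at most four steps on which $J_\alpha$ is not diagonalizable.*

*Proof.* (a) By (6), an eigenvector matrix $V$ also diagonalizes $H_\alpha$, whose eigenvalues have modulus $|\alpha|^{1/N}$. Since $H_\alpha^{N-1}e_1=e_N$,

$$
1\le\|H_\alpha^{N-1}\|_2\le\operatorname{cond}_2(V)\,|\alpha|^{(N-1)/N}.
$$

(b) For the steps $(2/t,2t)$ with $t>1$, we have $r(1/z)=r(z)$, so $r'(1)=0$. The critical value $r(1)=-\big(\frac{t-1}{t+1}\big)^2$ ranges over $(-1,0)$. Taking each step twice squares $r$, which covers $(0,1)$. Now apply Lemma 2. ∎

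**Remark 2.** Theorem 2 does not involve $K$, so it is not tied to MINRES. For any $K$, it reduces a nonsingular system with matrix $J_\alpha^{-1}\otimes I_M+I_N\otimes K$ to $N$ independent systems with matrices $\mu_j^{-1}I_M+K$, through a transformation obeying the stated bounds.

### 4.2 Convergence analysis

Write $\Sigma(\cdot)$ for the spectrum and $\|\mathbf r\|_{\mathcal P^{-1}}^2=\mathbf r^*\mathcal P^{-1}\mathbf r$.

**Lemma 7** ([9, Section 3.1]). *Let $\mathcal B$ be Hermitian and $\mathcal P$ Hermitian positive definite, with $\Sigma(\mathcal P^{-1}\mathcal B)\subset[-b,-a]\cup[a,b]$ and $0<a\le b$. Then the residuals of preconditioned MINRES satisfy*

$$
\|\mathbf r_k\|_{\mathcal P^{-1}}\le2\Big(\frac{b-a}{b+a}\Big)^{\lfloor k/2\rfloor}\|\mathbf r_0\|_{\mathcal P^{-1}} .
$$

For nonreal $\alpha$, the matrix $\mathcal Y\mathcal C_\alpha$ need not be Hermitian, so the splitting used in [11] is not available. We compare the square roots directly.

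**Lemma 8.** *Under Assumption 1, on every grid and for $0<|\alpha|<1$,*

$$
\|\mathcal A^{1/2}\mathcal C_\alpha^{-1/2}-I_{MN}\|_2\le\eta:=\frac{2\sqrt\Lambda}{1-\nu}\cdot\frac{|\alpha|}{1-|\alpha|}.
$$

*Proof.* Fix $i$, and put $F=a_i^{1/2}$ and $G=1/F$. It suffices to bound

$$
\Delta=\tilde x^*F(J)\big(G(J_\alpha)-G(J)\big)x
$$

for unit vectors $x,\tilde x\in\mathbb C^N$. Define

$$
\varphi(t)=g^{\mathsf T}(tI_N+J)^{-1}x,\qquad\psi(t)=\tilde x^*(tI_N+J)^{-1}g .
$$

By (2), $|g^{\mathsf T}e^{-sJ}x|^2=-\frac d{ds}\|e^{-sJ}x\|_2^2$, and the same holds with $J^{\mathsf T}$ in place of $J$. Plancherel's theorem for the Laplace transform gives $\|\varphi\|=\|\psi\|=1$.

For $s,y>0$, put

$$
\Phi(s)=|\varphi(se^{\mathrm i\pi/4})|+|\varphi(se^{-\mathrm i\pi/4})|,\qquad\Psi(y)=|\psi(\mathrm iy)|+|\psi(-\mathrm iy)| .
$$

Then $\int_0^\infty\Psi^2\le4\pi$. The function $e^{\zeta/2}\varphi(e^\zeta)$ is analytic and decays exponentially in $|\Im\zeta|\le\pi/2$. If $\hat\varphi$ is its unitary Fourier transform on the real line, then

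$$
\sum_\pm\int_0^\infty|\varphi(se^{\pm\mathrm i\vartheta})|^2ds=\int_{\mathbb R}2\cosh(2\vartheta\xi)\,|\hat\varphi(\xi)|^2d\xi,\qquad0\le\vartheta\le\pi/2 .
$$

This increases with $\vartheta$ and equals $2\pi$ at $\vartheta=\pi/2$. Hence $\int_0^\infty\Phi^2\le4\pi$ as well.

For $t\in\mathbb C_+$, Lemma 1 gives $g^{\mathsf T}(tI_N+J)^{-1}g=1-r(t)$. By the Sherman–Morrison formula,

$$
(tI_N+J)^{-1}-(tI_N+J_\alpha)^{-1}=\frac\alpha{1-\alpha r(t)}\,(tI_N+J)^{-1}gg^{\mathsf T}(tI_N+J)^{-1}. \tag{12}
$$

In the sector $|\arg z|\le3\pi/4$, both $F$ and $G$ are $\mathcal O(|z|^{\nu/2}+|z|^{-\nu/2})$. The difference of the resolvents of $J_\alpha$ and $J$ is bounded near $0$ and is $\mathcal O(|z|^{-2})$ at infinity. We may therefore represent $G(J_\alpha)-G(J)$ by the Cauchy integral over the rays $z=-t$, $t=se^{\pm\mathrm i\pi/4}$. With (12) and $|r(t)|<1$, this yields

$$
|\Delta|\le\frac{|\alpha|}{1-|\alpha|}\,\frac1{2\pi}\sum_\pm\int_0^\infty|G(-t)|\;\big|\tilde x^*F(J)(tI_N+J)^{-1}g\big|\;|\varphi(t)|\,ds .
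$$

The Cauchy integral of $F(z)/(t+z)$ over the imaginary axis gives

$$
\tilde x^*F(J)(tI_N+J)^{-1}g=\frac1{2\pi}\int_{\mathbb R}\frac{F(\mathrm iy)}{t+\mathrm iy}\,\psi(-\mathrm iy)\,dy .
$$

Now $|t+\mathrm iy|\ge\max\{s,|y|\}/\sqrt2$, and Assumption 1(ii) bounds $|F(\mathrm iy)G(-t)|$. We obtain

$$
|\Delta|\le\frac{|\alpha|}{1-|\alpha|}\,\frac{\sqrt{2\Lambda}}{4\pi^2}\int_0^\infty\!\!\int_0^\infty k(s,y)\Phi(s)\Psi(y)\,ds\,dy,
$$

where $k(s,y)=\max\{s,y\}^{\nu/2-1}\min\{s,y\}^{-\nu/2}$. This kernel is homogeneous of degree $-1$. By [10, Theorem 319], its norm on $L^2(0,\infty)$ is at most $\int_0^\infty k(1,y)y^{-1/2}dy=4/(1-\nu)$. Therefore

$$
|\Delta|\le\frac{4\sqrt{2\Lambda}}{\pi(1-\nu)}\cdot\frac{|\alpha|}{1-|\alpha|}\le\eta .\qquad∎
$$

**Theorem 3.** *Let Assumption 1 hold, and choose $\alpha$ so that $\eta<1$. On every time grid,*

$$
\Sigma(\mathcal P_\alpha^{-1}\mathcal Y\mathcal A)\subset[-(1+\eta)^2,-(1-\eta)^2]\cup[(1-\eta)^2,(1+\eta)^2],
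$$

*and MINRES for (5), preconditioned by $\mathcal P_\alpha$, satisfies*

$$
\|\mathbf r_k\|_{\mathcal P_\alpha^{-1}}\le2\Big(\frac{2\eta}{1+\eta^2}\Big)^{\lfloor k/2\rfloor}\|\mathbf r_0\|_{\mathcal P_\alpha^{-1}} .
$$

*Proof.* Each $a_i^{1/2}(J)$ is a real polynomial in $J$, so (3) gives $\mathcal Y\mathcal A=(\mathcal A^{1/2})^*\mathcal Y\mathcal A^{1/2}$. Hence $\mathcal P_\alpha^{-1}\mathcal Y\mathcal A$ is similar to the Hermitian matrix $W^*\mathcal YW$, where $W=\mathcal A^{1/2}\mathcal C_\alpha^{-1/2}$. By Lemma 8, the singular values of $W$ lie in $[1-\eta,1+\eta]$. Since $\mathcal Y$ is orthogonal, the inclusion follows. Lemma 7 gives the residual bound. ∎

**Remark 3.** Take $\alpha=\mathrm i\varepsilon$ with $0<\varepsilon\le1/5$. Remark 1 gives

$$
\eta\le\frac{5\varepsilon}{1-\gamma}\quad(\gamma<1),\qquad\eta\le11\,\varepsilon\,(1+L)\quad(\gamma=1).
$$

For sub-diffusion, $\varepsilon=(1-\gamma)/50$ thus gives a convergence factor of at most $1/5$ per two iterations, together with $\operatorname{cond}_2(V_\alpha)\le700/(1-\gamma)$. These bounds hold for all $K$, $M$, $N$ and all grids. For the heat equation, the bound depends on the grid only through its mean step.

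## 5 Implementation and other time discretizations

### 5.1 Implementation

The numbers $\mu_j$ and $\sqrt{r'(\mu_j)}$ depend only on the grid and on $\alpha$, and are computed once. We have $\mathcal P_\alpha^{-1}=\mathcal C_\alpha^{-1/2}(\mathcal C_\alpha^{-1/2})^*$. A product $\mathcal C_\alpha^{-1/2}\mathbf y$ takes three steps, and the adjoint is handled in the same way.

**Step 1.** Compute $\tilde{\mathbf y}=(V_\alpha^{-1}\otimes U^{\mathsf T})\mathbf y$.

**Step 2.** Divide entry $(j,i)$ of $\tilde{\mathbf y}$ by $a_i(\mu_j)^{1/2}$.

**Step 3.** Multiply the result by $V_\alpha\otimes U$.

**Proposition 2.** *Given these numbers, each of $V_\alpha$, $V_\alpha^{\mathsf T}$, $V_\alpha^{-1}$ and $Y$ can be applied to a vector in $\mathcal O(N\log^2N)$ arithmetic operations.*

*Proof.* Let $Q^\pm(z)=\prod_n(z\pm\tau_n/2)$. By Lemma 1, $x^{\mathsf T}v(z)=P(z)/Q^-(z)$ with $\deg P<N$. Splitting the grid and $x$ into halves gives

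$$
P=P_1Q_2^-+Q_1^+P_2,\qquad Q^\pm=Q_1^\pm Q_2^\pm.
$$

Fast polynomial multiplication and multipoint evaluation at the $\mu_j$ therefore give $V_\alpha^{\mathsf T}x$ in $\mathcal O(N\log^2N)$ operations. The transposition principle gives the same count for $V_\alpha$; see [4] for these three tools. The remaining cases follow from (7). ∎

This count is for exact arithmetic, and we do not claim that the polynomial algorithm is stable in floating point. Alternatively, the matrices can be formed from Lemma 1 and (7), and applied by dense products at a cost of $\mathcal O(MN^2)$.

### 5.2 The θ-methods

Suppose that $K$ is not a multiple of the identity and that $S\otimes I_M$ symmetrizes $(J^\theta)^{-1}\otimes I_M+I_N\otimes K$. Then $S$ and $S(J^\theta)^{-1}$ are symmetric, so $SJ^\theta=(J^\theta)^{\mathsf T}S$. The next theorem shows that Theorems 1 and 2 both fail for $\theta>1/2$, and in particular for backward Euler. Part (b) uses a wave-packet pseudomode of the kind studied in [21].

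**Theorem 4.** *Let $1/2<\theta\le1$ and $0<p<q<2p$. Consider the grid of $m$ steps $p$ followed by $m$ steps $q$, so that $N=2m$. There are $c>0$ and $\omega>1$, depending only on $\theta$ and $q/p$, with the following properties.*

*(a) Every invertible $S$ with $SJ^\theta=(J^\theta)^{\mathsf T}S$ has $\operatorname{cond}_2(S)\ge c\,\omega^N$.*

*(b) For every complex $\alpha$ with $|\alpha|\le1/2$, every $V$ that diagonalizes $J^\theta_\alpha$ has $\operatorname{cond}_2(V)\ge c\,\omega^N$.*

*Proof.* Scaling the grid only scales the matrices, so we may regard $p$ and $q$ as fixed.

(a) Write $B=J^\theta$ and

$$
\rho_1=\frac{\theta q+(1-\theta)p}{\theta(q-p)},\qquad\rho_2=-\frac{\theta p+(1-\theta)q}{\theta(q-p)} .
$$

The hypotheses give $\rho_1>|\rho_2|>1$. For $0\le k<m$, let $X_k=\ker(B-\theta pI_N)^k$. We estimate $\operatorname{dist}(e_N,X_k)$ from both sides.

Back substitution gives an eigenvector $y$ of $B^{\mathsf T}$ for $\theta q$ with $y_n=0$ for $n>m+1$ and

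$$
y_{m+1}=1,\qquad y_m=\frac{\sqrt{pq}}{\theta(q-p)}>1,\qquad y_{n-1}=\rho_1y_n\quad(2\le n\le m).
$$

Its distance to $\operatorname{span}\{e_1,\dots,e_k\}$ is at most $C\rho_1^{-k}\|y\|_2$, where $C^2=2/(1-\rho_1^{-2})$. This span lies in $\ker(B^{\mathsf T}-\theta pI_N)^k$, so $S^{-1}$ maps it into $X_k$. Also, $S^{-1}y$ is an eigenvector of $B$ for $\theta q$, and hence a multiple of $e_N$. Therefore

$$
\operatorname{dist}(e_N,X_k)\le C\rho_1^{-k}\operatorname{cond}_2(S). \tag{13}
$$

For any $x$ and $w=(B-\theta pI_N)x$, subtracting consecutive rows gives

$$
w_{n+1}-w_n=\theta(q-p)(x_{n+1}-\rho_2x_n),\qquad m<n<N .
$$

By induction on $k$, every $x\in X_k$ satisfies $x_{m+j}=P(j)\rho_2^j$ for $1\le j\le m$, with a polynomial $P$ of degree less than $k$.

Let $\chi(z)=\sum_j\chi_jz^j$ have degree less than $m$, satisfy $\chi(0)=1$, and vanish to order $k$ at $1/\rho_2$. Then $\sum_j\chi_jx_{N-j}=0$ for all $x\in X_k$. It follows that

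$$
\operatorname{dist}(e_N,X_k)\ge\Big(\sum_j|\chi_j|^2\Big)^{-1/2}\ge\Big(\max_{|z|=1}|\chi(z)|\Big)^{-1}.
$$

Fix an integer $l$ so large that $\rho_3:=|\rho_2|(1+|\rho_2|^{-l})<\rho_1$, and take

$$
k=\Big\lfloor\frac{m-1}l\Big\rfloor,\qquad\chi(z)=\Big[\frac{1-\rho_2z}{1-z/\rho_2}\big(1-(z/\rho_2)^l\big)\Big]^k .
$$

This is an admissible polynomial of degree $kl$, and $|\chi|\le\rho_3^k$ on the unit circle. With (13), we obtain $\operatorname{cond}_2(S)\ge C^{-1}(\rho_1/\rho_3)^k$, which proves (a).

(b) We have $|\rho_\tau(z)|>1$ exactly when $\Re z>(\theta-\frac12)\tau$. At the point $(\theta-\frac12)p$, we have $|\rho_p|=1$ and $|\rho_q|<1$. Choose a slightly larger real $z$ and a radius $\delta>0$ so that $|\rho_p(z)|>1$, and so that the disc of radius $\delta$ about $z$ avoids $\theta p$ and $\theta q$ and has $|\rho_p\rho_q|<1$ throughout.

By Lemma 1, an eigenvalue of $J^\theta_\alpha$ in this disc would satisfy $\alpha(\rho_p\rho_q)^m=1$, which is impossible. Hence

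$$
\|(zI_N-J^\theta_\alpha)^{-1}\|_2\le\operatorname{cond}_2(V)/\delta .
$$

On the other hand, $|\beta|\le1$, and Lemma 1 gives $|g^{\mathsf T}v^\theta(z)|\le2$. Thus

$$
\|(zI_N-J^\theta_\alpha)v^\theta(z)\|_2=|1-\beta g^{\mathsf T}v^\theta(z)|\,\|g\|_2\le3\sqrt{m(p+q)},
$$

whereas

$$
\|v^\theta(z)\|_2\ge|v^\theta_m(z)|=\frac{\sqrt p\,|\rho_p(z)|^{m-1}}{|z-\theta p|}.
$$

So $\operatorname{cond}_2(V)$ is at least a constant multiple of $|\rho_p(z)|^m/\sqrt m$, which proves (b). ∎

## 6 Conclusions

For Crank–Nicolson systems with a time-independent symmetric positive definite spatial matrix, the rank-one identity (2) can take the place of the Toeplitz structure in the ABAC method. On every time grid it provides an orthogonal time reversal. For imaginary $\alpha$ with $0<|\alpha|\le1/5$, it also provides a diagonalization with condition number at most $14/|\alpha|$, the same order as on a uniform grid. Under Assumption 1, the MINRES convergence bound depends only on $|\alpha|$, $\Lambda$ and $\nu$. For the θ-methods with $1/2<\theta\le1$, a single change of step size can make both constructions exponentially ill-conditioned. The results here are theoretical: no numerical experiments are reported, and a provably stable fast algorithm for $V_\alpha$ remains to be found.

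## References

1. Ambrosio, L., Fusco, N., Pallara, D.: Functions of Bounded Variation and Free Discontinuity Problems. Oxford University Press (2000)
2. Banjai, L., Ferrari, M.: Generalized convolution quadrature based on the trapezoidal rule. arXiv:2305.11134
3. Brown Flinn, B.: Hyperbolic convexity and level sets of analytic functions. Indiana Univ. Math. J. 32 (1983)
4. Bürgisser, P., Clausen, M., Shokrollahi, M.A.: Algebraic Complexity Theory. Springer (1997)
5. Gander, M.J., Halpern, L., Rannou, J., Ryan, J.: A direct time parallel solver by diagonalization for the wave equation. SIAM J. Sci. Comput. 41 (2019)
6. Gander, M.J., Wu, S.-L.: Convergence analysis of a periodic-like waveform relaxation method for initial-value problems via the diagonalization technique. Numer. Math. 143 (2019)
7. Garcia, S.R., Putinar, M.: Complex symmetric operators and applications. Trans. Amer. Math. Soc. 358 (2006)
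8. Goddard, A., Wathen, A.: A note on parallel preconditioning for all-at-once evolutionary PDEs. Electron. Trans. Numer. Anal. 51 (2019)
9. Greenbaum, A.: Iterative Methods for Solving Linear Systems. SIAM (1997)
10. Hardy, G.H., Littlewood, J.E., Pólya, G.: Inequalities, 2nd edn. Cambridge University Press (1952)
11. Li, C., Lin, X., Hon, S., Wu, S.-L.: A preconditioned MINRES method for block lower triangular Toeplitz systems. arXiv preprint (July 2023)
12. Lin, X., Hon, S.: A block α-circulant based preconditioned MINRES method for wave equations. arXiv:2306.03574
13. Lin, X., Li, C., Hon, S.: On the GMRES convergence theory of block α-circulant preconditioners for ParaDiag solvers with applications to evolutionary PDEs. arXiv:2612.23872
14. Lin, X., Ng, M.: An all-at-once preconditioner for evolutionary partial differential equations. SIAM J. Sci. Comput. 43 (2021)
15. Liu, J., Wang, X.-S., Wu, S.-L., Zhou, T.: A well-conditioned direct PinT algorithm for first- and second-order evolutionary equations. arXiv:2108.01716
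16. Maday, Y., Rønquist, E.M.: Parallelization in time through tensor-product space-time solvers. C. R. Math. Acad. Sci. Paris 346 (2008)
17. McDonald, E., Pestana, J., Wathen, A.: Preconditioning and iterative solution of all-at-once systems for evolutionary partial differential equations. SIAM J. Sci. Comput. 40 (2018)
18. Mortini, R., Nicolau, A.: Frostman shifts of inner functions. J. Anal. Math. 92 (2004)
19. Pestana, J., Wathen, A.: A preconditioned MINRES method for nonsymmetric Toeplitz matrices. SIAM J. Matrix Anal. Appl. 36 (2015)
20. Petermichl, S., Treil, S., Wick, B.D.: Carleson potentials and the reproducing kernel thesis for embedding theorems. Illinois J. Math. 51 (2007)
21. Trefethen, L.N., Chapman, S.J.: Wave packet pseudomodes of twisted Toeplitz matrices. Comm. Pure Appl. Math. 57 (2004)
22. Zhao, Y.-L., Gu, X.-M., Ostermann, A.: A preconditioning technique for an all-at-once system from Volterra subdiffusion equations with graded time steps. arXiv:2007.14636
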